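# CRITICAL ORDERS FOR THE PARAMETERS OF THE AUTOREGRESSIVE DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The autoregressive estimator of a density $f$ on $[-\pi,\pi]$ is built from $p$ coefficients and an innovation variance, fitted to $n$ independent observations. We determine how fast a nonrandom order $p\to\infty$ may grow. The fitted variance is consistent for every density if and only if $p=O(\log^2n)$. It is consistent for every density with $1/f$ integrable if and only if $p=O(n^{2/3})$. For a density bounded away from zero, it is consistent if and only if $p=o(n)$. For a bounded density with a single zero of power type, bounded below away from that zero, we find the limit of the parameters at the critical order. There the density estimate is still consistent in $L^1$, but the fitted transfer function converges to the true one multiplied by a singular inner function.

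*Key words and phrases.* Density estimation, innovation variance, Szegő's theorem, empirical measure, constrained equilibrium measure, inner function.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with density $f$ on $[-\pi,\pi]$, regarded as a circle, and let $\phi_n(v)=n^{-1}\sum_{k\le n}e^{ivX_k}$. Carmichael (1978) solves the Yule–Walker equations

$$\sum_{\ell=0}^p\hat\alpha_{\ell p}\,\phi_n(\ell-j)=\hat\sigma_p^2\,\delta_{j0},\qquad j=0,\dots,p,\qquad \hat\alpha_{0p}=1,$$

and estimates $f$ by

$$\hat f_p(x)=\frac{\hat\sigma_p^2}{2\pi|\hat A_p(e^{ix})|^2},\qquad \hat A_p(z)=\sum_{j=0}^p\hat\alpha_{jp}z^j .$$

When the true characteristic function is used, Szegő's theorem says that the innovation variance decreases to

$$\sigma^2=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log(2\pi f)\,dx\Big\},$$

whatever $f$ may be. We ask for which orders this remains true of the sample.

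Carmichael's approximation theory needs only his Conditions A, which amount to integrability of $1/f$. His consistency theorem for the parameters (Theorem 5.5) assumes that $f$ is bounded above and away from zero and that $p^2/n\to0$. Matrix concentration, as used by Cohen, Davenport and Leviatan (2013), does better by comparing the empirical and true norms of all polynomials of degree $p$. It gives consistency of $\hat\sigma_p^2$ for $p\log p=o(n)$ when $f$ is bounded below, and for $p^2\log p=o(n)$ under Conditions A. Such norm comparisons cannot go much further; see Xu and Zhang (2024) for Jacobi densities on an interval.

We dispense with the comparison of norms. For nonrandom $p\to\infty$, Theorem 4.5 gives the following conditions, each necessary and sufficient for $\hat\sigma_p^2\to\sigma^2$ in probability for every density in the class.

| Class of densities | Order |
|---|---|
| all | $p=O(\log^2n)$ |
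| $f^{-s}$ integrable, $s>0$ fixed | $p=O(n^{2s/(2s+1)})$ |
| bounded away from zero | $p=o(n)$ |

Under Conditions A the answer is thus $p^3=O(n^2)$. In these ranges each fixed coefficient is also consistent, provided $\log f$ is integrable. We do not claim convergence of the whole coefficient vector in $\ell^2$.

Section 5 describes what happens at larger orders. Assuming that $\log f\in L^2$, that the distribution function is Hölder continuous and that $p=O(n^{1-\gamma})$ for some $\gamma>0$, it bounds $\log(\sigma^2/\hat\sigma_p^2)$ on both sides by an equilibrium constant. Section 6 evaluates these bounds at a zero of power type and obtains the inner factor.

Constrained equilibrium problems were introduced for discrete orthogonal polynomials by Rakhmanov (1996) and developed by Dragnev and Saff (1997). Baik, Kriecherbauer, McLaughlin and Miller (2007) obtained strong asymptotics. These works treat deterministic nodes whose number is proportional to the degree. The exponent $2/3$ also has a deterministic precedent: for Gram polynomials on $N$ equally spaced points, the squared monic norm of degree $k$ differs from that of Legendre by the factor $\prod_{j\le k}(1-j^2/N^2)$. Our nodes are random, and in Theorem 4.5 their density need have no regularity.

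## 2. Extremal interpretation of the estimators

Throughout, $p=p_n<n$ is nonrandom and tends to infinity. Limits of random quantities are in probability, and "with high probability" means with probability tending to one. Put $dm=dx/2\pi$, $w=2\pi f$ and $d\mu=w\,dm$, and let $\mu_n$ be the empirical measure. Integrals with no measure shown are with respect to $m$.

We use the following classical facts (Grenander and Szegő (1958), Chapters 2 and 3).

- $\hat A_p$ minimizes $\int|P(e^{ix})|^2d\mu_n$ over polynomials of degree at most $p$ with $P(0)=1$, and the minimum is $\hat\sigma_p^2$.
- $\hat A_p$ has no zero in $|z|\le1$.
- $\hat f_p\,dx$ and $\mu_n$ have the same Fourier coefficients up to order $p$.

Hence $T_n=1/(2\pi\hat f_p)$ and $u_n=\log T_n$ satisfy

$$\int T_n\,d\mu_n=1,\qquad \int u_n=-\log\hat\sigma_p^2 .$$

By the Fejér–Riesz factorization, every nonnegative trigonometric polynomial $T\not\equiv0$ of degree at most $p$ satisfies

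$$\log\hat\sigma_p^2\le\log\int T\,d\mu_n-\int\log T. \tag{2.1}$$

We name two sets of assumptions.

**Condition S.** $\log f$ is integrable.

**Conditions H.** $\log f$ is square integrable. For some $\gamma\in(0,1)$ and $C<\infty$, every arc $I$ satisfies $\mu(I)\le Cm(I)^\gamma$, and $p=O(n^{1-\gamma})$.

Under Condition S the true coefficients are given by

$$A(z)=\sum_{j\ge0}\alpha_jz^j=\exp\Big\{-\int\frac{z}{e^{ix}-z}\log w\Big\},\qquad|z|<1.$$

With $r_n=\log(f/\hat f_p)=u_n+\log w$, we have

$$D_n:=\log\frac{\sigma^2}{\hat\sigma_p^2}=\int r_n,\qquad \frac{\hat A_p(z)}{A(z)}=\exp\int\frac{z}{e^{ix}-z}\,r_n . \tag{2.2}$$

We call $D_n$ the deficit. Finally, set

$$\psi(t)=\sqrt t+m\{w<\sqrt t\},\qquad \Psi(y)=2\int_y^\infty\psi(2e^{1-t})\,dt .$$

If $\mu(E)\le t$, then $m(E)\le\psi(t)$. Under Condition S, $\Psi(y)\to0$ as $y\to\infty$. If $\log f\in L^2$, then $\psi(t)=o(1/\log^2t)$ as $t\to0$.

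**Lemma 2.1**

Under Condition S, for every $\varepsilon>0$ there is a strictly positive trigonometric polynomial $q$ with

$$\int|qw-1|\le\varepsilon,\qquad\int\log(qw)\ge-\varepsilon .$$

*Proof.* The Fejér means $q_k$ of $1/(w+\eta)$ converge boundedly a.e., so $\int|q_kw-1|\to\int\eta/(w+\eta)$. Jensen's inequality gives $\int\log(q_kw)\ge\int\log\{w/(w+\eta)\}$. Take $\eta$ small and then $k$ large. □

**Lemma 2.2**

Let $\Delta_n$ be the supremum of $|\mu_n(E)-\mu(E)|$ over unions $E$ of at most $p$ arcs. Then $\mathbb E\Delta_n\le4(p/n)^{1/3}$.

*Proof.* Divide the circle into $k$ arcs $I$ of equal $\mu$-measure. At most $2p$ of them contain an endpoint of $E$, so $\Delta_n\le\sum_I|\mu_n(I)-\mu(I)|+2p/k$. The sum has expectation at most $(k/n)^{1/2}$. Take $k=\lceil p^{2/3}n^{1/3}\rceil$. □

The lemma applies to the sets $\{T_n>t\}$. The next argument is modelled on proofs of Rakhmanov's theorem for a fixed measure, such as that of Máté, Nevai and Totik (1985).

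**Lemma 2.3**

Under Condition S, if $p=o(n)$, then for every fixed $y$

$$\int|\hat f_p-f|\to0,\qquad\int r_n^-\to0,\qquad\int\big(\min(u_n,y)+\log w\big)^+\to0 .$$

*Proof.* Passing to subsequences, we may argue at a sample point where $\Delta_n\to0$ and $\mu_n\to\mu$ weakly. Put $M=\Delta_n^{-1/2}$ and $Y=w\min(T_n,M)$. Integration over level sets gives $\int Y\le1+M\Delta_n$. For $q$ as in Lemma 2.1 and large $n$, equality of Fourier coefficients gives

$$\int\frac{qw}{Y}\le\int q\,d\mu_n+\frac1M\int q\le1+\varepsilon+o(1).$$

Since $\int|\sqrt{qw}-1|\le\varepsilon$, it follows that

$$\int\frac{(Y-\sqrt{qw})^2}{Y}\le3\varepsilon+o(1).$$

By the Schwarz inequality, and because $\varepsilon$ is arbitrary, $Y\to1$ in $L^1$. As $wM\to\infty$ a.e., we conclude that $r_n\to0$ in measure.

The first assertion now follows from Scheffé's lemma. The second holds because $r_n^-\le\log^+(1/T_n)+\log^+(1/w)$, which is uniformly integrable since $\int1/T_n=1$. The third integrand is at most $r_n^+$ and is dominated by $|y|+\log^+w$. □

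Under these assumptions, then, $\int|r_n|=D_n+o_P(1)$. By (2.2), consistency of $\hat\sigma_p^2$ implies that $\hat A_p\to A$ uniformly on compact subsets of the disc.

## 3. Level sets of the fitted polynomial

The results of this section are deterministic. Let $N$ be the power of two with $300p\le N<600p$, and divide the circle into $N$ equal arcs, called *cells*. Write

$$u(x)=u_n(x)=\text{const}+\sum_{j=1}^p\log|1-a_je^{-ix}|^2,\qquad|a_j|<1. \tag{3.1}$$

**Lemma 3.1**

Let $G=\{u>t\}$. Apart from a subset of measure at most $m(G)/8$, every point of $G$ lies in a cell adjacent to a cell on which $u>t-1$ throughout.

*Proof.* Put $h=8\pi/N$ and $\rho=e^{-h}$. Let a subscript $\rho$ denote the Poisson integral at radius $\rho$. In (3.1) this replaces $a_j$ by $\rho a_j$. For $|b|\le1$,

$$|1-\rho b|^2=\rho|1-b|^2+(1-\rho)(1-\rho|b|^2)\ge\rho\,(|1-b|^2+h^2).$$

Therefore

$$u_\rho(x)-u(x)+ph\ge Z(x):=\sum_j\log\Big(1+\frac{h^2}{|e^{ix}-a_j|^2}\Big).$$

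With $v=(u-t)^+$ we have

$$\int_G(u_\rho-t)\le\int v_\rho=\int v=\int_G(u-t).$$

Thus $\int_GZ\le ph\,m(G)$. Since $ph/\log2<1/8$, we have $Z\le\log2$ on $G$ outside a set of measure at most $m(G)/8$.

Let $x\in G$ with $Z(x)\le\log2$, and put $d_j=|e^{ix}-a_j|$. Then $\sum h^2/d_j^2\le e^{Z(x)}-1\le1$, and in particular $d_j\ge h$. For $|x'-x|\le h/2$,

$$|u''(x')|\le\sum_j\frac2{|e^{ix'}-a_j|^2}\le\sum_j\frac8{d_j^2}\le\frac8{h^2}.$$

By Taylor's formula, $u\ge u(x)-1$ on $[x,x+h/2]$ or on $[x-h/2,x]$, according to the sign of $u'(x)$. That interval is two cells long, so it contains a cell adjacent to the cell of $x$. □

Call a cell $I$ *bad* if $\mu_n(I)<\mu(I)/2$. Let $B$ be the union of the bad cells and their neighbours. A *dyadic arc* is a union of cells obtained by repeated bisection of the circle. Let $\mathcal J$ be the family of maximal dyadic arcs $J$ with $m(J\cap B)\ge m(J)/4$. These arcs are disjoint and cover $B$. Put

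$$H_n=p\sum_{J\in\mathcal J}m(J)^2 .$$

Measuring a system of gaps by their squared lengths is an idea familiar from Beurling and Malliavin (1967).

**Lemma 3.2**

If $m(B)<1/4$, then for every $y$

$$\int(u_n-y)^+\le4\Psi(y)+32\pi^2H_n .$$

*Proof.* Let $v=(u-y)^+$ and $V=\int v$. Let $E_t$ be the union of the cells that are not bad and on which $u>t-1$. By Markov's inequality, $\mu(E_t)\le2\mu_n(E_t)\le2e^{1-t}$. Lemma 3.1 gives

$$m(\{u>t\}\setminus B)\le\tfrac18m\{u>t\}+2\psi(2e^{1-t}).$$

Integrating over $t>y$,

$$\int_{B^c}v\le V/8+\Psi(y). \tag{3.2}$$

To treat $B$ we use the Douglas form, defined for real functions by

$$\mathcal E(g,v)=\iint\frac{(g(x)-g(x'))(v(x)-v(x'))}{|e^{ix}-e^{ix'}|^2}\,dm\,dm=\sum_k|k|\,\hat g(k)\overline{\hat v(k)} .$$

The multiplier $|k|$ takes (3.1) to $p-\sum_j(1-|a_j|^2)/|e^{ix}-a_j|^2$, which is at most $p$. Also, $v$ is a nondecreasing function of $u$ with Lipschitz constant one. Hence

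$$\mathcal E(v,v)\le\mathcal E(u,v)\le pV. \tag{3.3}$$

Since $m(B)<1/4$, each $J\in\mathcal J$ has a dyadic parent, and maximality gives $m(J\cap B)<m(J)/2$. Integrate the inequality $v(x)\le v(x')+|v(x)-v(x')|$ over $x\in J\cap B$ and average it over $x'\in J\setminus B$. This yields

$$\int_{J\cap B}v\le\int_{J\setminus B}v+\frac2{m(J)}\iint_{J\times J}|v(x)-v(x')|\le\int_{J\setminus B}v+4\pi m(J)\,\mathcal E_J^{1/2},$$

where $\mathcal E_J$ is the part of $\mathcal E(v,v)$ coming from $J\times J$. Summing over $J$ and using the Schwarz inequality and (3.3), we get

$$\int_Bv\le\int_{B^c}v+4\pi(H_nV)^{1/2}.$$

With (3.2), this gives

$$V\le V/4+2\Psi(y)+4\pi(H_nV)^{1/2}\le V/2+2\Psi(y)+16\pi^2H_n.\qquad\square$$

## 4. Consistency of the innovation variance

Let $K=10^6$. We have not tried to make this constant small.

**Lemma 4.1**

Assume Condition S, and suppose that

$$p=o(n),\qquad p\,\big(m\{w<Kp/n\}\big)^2\to0. \tag{4.1}$$

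Then $m(B)\to0$ and $H_n\to0$.

*Proof.* Put $e_I=\exp\{-n\mu(I)/8\}$. If all the cells of a given collection are bad, their union $E$ has $\mu_n(E)<\mu(E)/2$. By Chernoff's bound this has probability at most the product of their $e_I$. By Jensen's inequality and dominated convergence,

$$\bar e:=N^{-1}\sum_Ie_I\le\int e^{-nw/(8N)}\to0 .$$

Hence $\mathbb E\,m(B)\le3\bar e\to0$.

Let $S=\{w<Kp/n\}$, and call a cell *thin* if at least half of it lies in $S$. The thin cells have total measure at most $2m(S)$. Any other cell has $n\mu(I)\ge K/1200$, and so $e_I\le4^{-24}$.

Let $J^+$ denote $J$ together with its two adjacent cells. For a disjoint family of arcs $J$, each cell belongs to at most three of the $J^+$. If $J\in\mathcal J$ consists of $k$ cells, then $J^+$ contains at least $k/12$ bad cells. So $J^+$ contains either at least $k/24$ thin cells, or at least $k/24$ bad cells that are not thin.

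The arcs of the first kind have total measure at most $144\,m(S)$. They contribute at most $144^2p\,m(S)^2\to0$ to $H_n$.

A given dyadic arc of $k$ cells is of the second kind with probability at most

$$\min\Big\{2^{k+2}4^{-k},\ \sum_{I\subset J^+}e_I\Big\}.$$

There are $N/k$ such dyadic arcs, and $p\le N$. The expected contribution of the second kind to $H_n$ is therefore at most $\sum_{k\ge1}\min\{4k2^{-k},3k^2\bar e\}$, which tends to zero. □

**Theorem 4.2**

Under Condition S and (4.1),

$$\int|\log\hat f_p-\log f|\to0,\qquad\hat\sigma_p^2\to\sigma^2,\qquad\hat\alpha_{jp}\to\alpha_j\ \text{ for each }j.$$

*Proof.* We have $r_n^+\le(\min(u_n,y)+\log w)^++(u_n-y)^+$. Lemmas 2.3, 3.2 and 4.1 give $\int|r_n|\le4\Psi(y)+o_P(1)$ for every $y$. Let $y\to\infty$ and use (2.2). □

The next two lemmas give the obstructions to consistency.

**Lemma 4.3**

Suppose that, along a subsequence, positive numbers $\theta=\theta_n\to0$ satisfy

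$$p\theta^2\to\infty,\qquad n\,\mu(-\theta,\theta)=o(p\theta).$$

Then $\hat\sigma_p^2\to0$ along that subsequence.

*Proof.* Let $x_1,\dots,x_j$ be the observations in $(-\theta,\theta)$, so that $j=o_P(p\theta)$. Put $d=\lfloor p/2\rfloor$ and $\ell=\lceil2\pi/\theta\rceil$. With $C_d$ the Chebyshev polynomial of the first kind, define

$$Q(x)=C_d\Big(\frac{\cos(x/2)}{\cos(\theta/2)}\Big)^2\prod_{i=1}^j\sin^2\frac{\ell(x-x_i)}2 .$$

This is a trigonometric polynomial of degree $d+j\ell$, which is at most $p$ with high probability. At every observation $Q\le1$.

The interval $|x|\le\pi/\ell$ lies in $|x|\le\theta/2$. On it the first factor is at least $e^{cd\theta}/4$, with $c>0$ absolute, and the logarithm of each remaining factor has mean $-\log4$. Hence

$$\int\log(1+Q)\ge\ell^{-1}\{cd\theta-(j+1)\log4\}\to\infty .$$

Apply (2.1) with $T=1+Q$. □

**Lemma 4.4**

Under Condition S, if $\hat\sigma_p^2\to\sigma^2$, then $p=o(n)$.

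*Proof.* Suppose that $p\ge2\delta n$ along a subsequence, with $\delta>0$. Put $d=\lceil\delta n\rceil$ and

$$b(x)=\frac{\sin^2(dx/2)}{d^2\sin^2(x/2)} .$$

Divide the circle into $k=\lfloor d/16\rfloor$ equal arcs $I$ with centres $x_I$. Since $b(x)\le\min\{1,\pi^2/(dx)^2\}$ for $|x|\le\pi$,

$$\sum_Ib(x-x_I)\le2,\qquad\int_{I^c}b(x-x_I)\le\frac1{16d}.$$

Let $N_0$ be the number of arcs containing no observation, and let $g$ be the sum of $b(x-x_I)$ over these arcs. Since $b\ge1/3$ on $|x|\le\pi/d$, we have $\int\log(1+g)\ge N_0/(4d)$. For $q$ as in Lemma 2.1, and $n$ so large that every $\mu(I)\le1/2$,

$$\mathbb E\int qg\,d\mu_n=\sum_I(1-\mu(I))^{n-1}\int_{I^c}b(x-x_I)\,qw\le\frac{\mathbb EN_0}{8d}+2\varepsilon .$$

By convexity $\mathbb EN_0\ge k(1-1/k)^n$, so that

$$\liminf\frac{\mathbb EN_0}{8d}\ge c:=\frac{e^{-16/\delta}}{128}.$$

Take $\varepsilon=c/10$. The variable $Y=\int\log(1+g)-\int qg\,d\mu_n$ is at most $\log3$, and $\liminf\mathbb EY\ge4c/5$. Thus $\mathbb P(Y>c/2)$ stays away from zero.

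Now apply (2.1) with $T=q(1+g)$, using $\log t\le t-1$. We obtain $D_n\ge Y-2\varepsilon-o_P(1)$, so $D_n$ does not tend to zero. □

**Theorem 4.5**

Let $p<n$ be nonrandom, with $p\to\infty$.

(a) $\hat\sigma_p^2\to\sigma^2$ for every density $f$ if and only if $p=O(\log^2n)$.

(b) Let $s>0$. Then $\hat\sigma_p^2\to\sigma^2$ for every density with $f^{-s}$ integrable if and only if $p=O(n^{2s/(2s+1)})$.

(c) If $f$ is bounded away from zero, then $\hat\sigma_p^2\to\sigma^2$ if and only if $p=o(n)$.

When the condition in (a) or (b) fails, the class contains a bounded density with $\sigma^2>0$ for which $\hat\sigma_p^2\to0$ along a subsequence.

*Proof.* We begin with sufficiency. Suppose first that $\log f$ is not integrable, so that $\sigma^2=0$. For a fixed polynomial $P$ with $P(0)=1$ and large $n$,

$$\hat\sigma_p^2\le\int|P|^2d\mu_n\to\int|P|^2d\mu .$$

By Szegő's theorem the last integral can be made arbitrarily small.

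Under Condition S we check (4.1). In (a), integrability of $\log w$ gives $m\{w<Kp/n\}=o(1/\log n)$. In (b), Condition S holds and $m\{w<Kp/n\}=o((p/n)^s)$. In (c), this measure is eventually zero. Theorem 4.2 applies in each case.

Necessity in (c) is Lemma 4.4. If the condition in (a) or (b) fails, choose $n_k\uparrow\infty$ and numbers $\varepsilon_k,\theta_k$ as follows, writing $p_k$ for $p_{n_k}$:

$$\text{(a)}\qquad p_k\ge8^k\log^2n_k,\qquad\varepsilon_k=\frac1{n_k},\qquad\theta_k=\frac{2^{-k}}{\log n_k};$$

$$\text{(b)}\qquad p_k^{2s+1}\ge8^k(kn_k)^{2s},\qquad\varepsilon_k=\frac{p_k}{kn_k},\qquad\theta_k=2^{-k}\varepsilon_k^s .$$

Let $f(x)$ be proportional to the least of $1$ and those $\varepsilon_k$ for which $|x|<\theta_k$. In (a), $\sum\theta_k\log(1/\varepsilon_k)<\infty$, so $\log f$ is integrable. In (b), $\sum\theta_k\varepsilon_k^{-s}<\infty$, so $f^{-s}$ is integrable. In both cases $p_k\theta_k^2\ge2^k$ and

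$$n_k\,\mu(-\theta_k,\theta_k)=O(n_k\varepsilon_k\theta_k)=o(p_k\theta_k).$$

Lemma 4.3 completes the proof. □

## 5. Study of the deficit

We assume Conditions H in this section. For a probability measure $\lambda$ bounded by a multiple of $\mu$, the potential

$$W^\lambda(x)=-\int\log|e^{ix}-e^{iy}|^2\,d\lambda(y)$$

is continuous and has mean zero. Put $U^\lambda=\max W^\lambda-W^\lambda$. Then $U^\lambda\ge0$ and $\int U^\lambda=\max W^\lambda$.

For $t>1$, let $\lambda_t$ minimize $\int W^\lambda d\lambda$ among probability measures $\lambda\le t\mu$. We quote the following from Rakhmanov (1996) and Dragnev and Saff (1997). The minimizer exists and is unique, and there is a constant $\Lambda(t)$ such that

$$W^{\lambda_t}\le\Lambda(t)\ \text{ on supp}\,\lambda_t,\qquad W^{\lambda_t}\ge\Lambda(t)\quad(t\mu-\lambda_t)\text{-a.e.}$$

By the maximum principle for potentials, the first inequality holds everywhere. Hence

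$$\Lambda(t)=\max W^{\lambda_t},\qquad\lambda_t=t\mu\ \text{ on }\{U^{\lambda_t}>0\}. \tag{5.1}$$

As in those papers, we approximate a measure by a set of nodes. Bounding Lagrange polynomials through the discrepancy of the nodes is also a known device; see Shah and Urschel (2026) for a recent use. It leaves an error of order $\log^2n$ in the logarithm. We shall confine that error to a set of measure $o(1/\log^2n)$.

**Lemma 5.1**

Let $\nu$ be a finite measure without atoms, $S$ a finite set, and $R\ge1$.

(i) If $\nu(I)\le\#(S\cap I)+R$ for all arcs $I$, there is $S'\subset S$ with $|\#(S'\cap I)-\nu(I)|\le6R$ for all arcs.

(ii) If $\#(S\cap I)\le\nu(I)+R$ for all arcs $I$, there is $S'\supset S$, possibly with repeated points, having the same property.

*Proof.* Go once round the circle from a point outside $S$. Let $e(x)$ be the $\nu$-mass passed so far minus the number of points selected.

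In (i), select a point of $S$ whenever $e\ge1$ on arrival at it. Then $e\ge0$. During any stretch on which $e>1$, every point of $S$ is selected, so $e\le1+R$.

In (ii), select every point of $S$, and select an extra point whenever $e$ rises to $1$. Then $e\le1$. At the start and just after each extra point $e=0$, so $e\ge-R$.

In both cases $|e|\le2R$. The discrepancy of an arc is a signed sum of at most three values or one-sided limits of $e$. □

**Lemma 5.2**

Assume Conditions H and fix $\varepsilon\in(0,1)$. For each large $n$, let $\lambda\le n\mu$ be a nonrandom probability measure.

(i) If $p\lambda\le(1-\varepsilon)n\mu$, then $\int(r_n-pU^\lambda)^+\to0$. In particular, $D_n\le p\max W^\lambda+o_P(1)$.

(ii) If $p\lambda\ge(1+\varepsilon)n\mu$ on $\Omega=\{U^\lambda>0\}$, then $D_n\ge p\max W^\lambda-o_P(1)$.

*Proof.* Put $\eta=n^{-3/\gamma}$. Two of the points $e^{iX_k}$, $k\le n$, are within distance $\eta$ with probability $O(n^2\eta^\gamma)\to0$. We discard that event.

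Let $E$ be $\Omega$ or the whole circle. With high probability, all arcs $I$ satisfy

$$|n\mu_n(I\cap E)-n\mu(I\cap E)|\le\varepsilon n\mu(I\cap E)+R,\qquad R=C_\varepsilon\log n. \tag{5.2}$$

To see this, divide the circle into $n$ arcs of equal $\mu$-measure and apply Bernstein's inequality to the at most $n^2$ unions of consecutive ones. Any arc lies between two such unions, the smaller possibly empty, whose measures differ by at most $2/n$.

Let $\kappa(x)=2\log\max(|e^{ix}-1|,\eta)$. Suppose that $S'$ has discrepancy $O(\log n)$ from $p\lambda$ on arcs. The sublevel sets of $\kappa$ are arcs and $|\kappa|=O(\log n)$. Integration over levels therefore gives

$$\sum_{y\in S'}\kappa(x-y)=p\int\kappa(x-y)\,d\lambda(y)+O(\log^2n).$$

Removing the truncation at $\eta$ changes the first term on the right by $O(pn\eta^\gamma)=o(1)$. Thus, uniformly in $x$,

$$\sum_{y\in S'}\kappa(x-y)=-pW^\lambda(x)+O(\log^2n), \tag{5.3}$$

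with a nonrandom implied constant.

(i) By (5.2), Lemma 5.1(i) applies to the sample and $\nu=p\lambda$. After adding or deleting $O(\log n)$ observations, we obtain a set $S'$ of exactly $p+1$ observations satisfying (5.3). They are $\eta$-separated, so their fundamental Lagrange polynomials $\ell_y$, $y\in S'$, obey

$$\log|\ell_y(e^{ix})|^2\le pW^\lambda(y)-pW^\lambda(x)+O(\log^2n)\le pU^\lambda(x)+O(\log^2n).$$

At each observation $T_n\le n$. Interpolating $\hat A_p/\hat\sigma_p$ on $S'$ gives $u_n\le pU^\lambda+L$, with $L=C\log^2n$. Consequently

$$r_n-pU^\lambda\le\min(u_n,L)+\log w .$$

Next, $\mu\{u_n>t\}\le e^{-t}+\Delta_n$, so $m\{u_n>t\}\le\psi(2e^{-t})+\psi(2\Delta_n)$. Fix $t_0\ge0$ and integrate this over $t_0<t<L$. We find

$$\int(r_n-pU^\lambda)^+\le\int\big(\min(u_n,t_0)+\log w\big)^++\Psi(t_0)+L\psi(2\Delta_n).$$

The first term tends to zero by Lemma 2.3. By Lemma 2.2, $\Delta_n\le n^{-\gamma/4}$ with high probability, so the last term tends to zero because $\log w\in L^2$. Let $t_0\to\infty$.

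(ii) We have $n\mu(\Omega)\le p/(1+\varepsilon)$. Hence $m(\Omega)\le\psi(p/n)=o(1/\log^2n)$, and with high probability the set $S$ of observations in $\Omega$ has at most $p$ elements.

By (5.2), Lemma 5.1(ii) applies to $S$ and $p\lambda$. After deleting $O(\log n)$ of the extra points, we obtain $S'\supset S$ with at most $p$ elements, satisfying (5.3). Define

$$Q(x)=\exp\{p\max W^\lambda-L\}\prod_{y\in S'}|e^{ix}-e^{iy}|^2 .$$

Here $L=C\log^2n$, with $C$ so large that (5.3) gives $Q\le n^{-1}\exp(pU^\lambda)$. Then $Q$ vanishes at the observations in $\Omega$, and $Q\le1/n$ at the others. In the opposite direction, (5.3) gives

$$\log Q(x)\ge pU^\lambda(x)-O(\log^2n)-2\sum_{y\in S'}\log^+\frac{\eta}{|e^{ix}-e^{iy}|}.$$

The last sum has integral $O(p\eta)=o(1)$. Since $U^\lambda$ vanishes outside $\Omega$,

$$\int_\Omega\log Q\ge p\max W^\lambda-o(1).$$

Take $q$ from Lemma 2.1 with tolerance $\varepsilon'$, and apply (2.1) to $T=q+Q$. Bound $T$ below by $Q$ on $\Omega$ and by $q$ elsewhere. This gives

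$$\begin{aligned}D_n&\ge\int\log(qw)+\int_\Omega\log\frac Qq-\log\Big(\int q\,d\mu_n+\frac1n\Big)\\&\ge p\max W^\lambda-2\varepsilon'-o_P(1).\end{aligned}$$

Since $\varepsilon'$ is arbitrary, the proof is complete. □

**Theorem 5.3**

Under Conditions H, for every $\varepsilon\in(0,1)$,

$$p\,\Lambda\Big(\frac{(1+\varepsilon)n}p\Big)-o_P(1)\ \le\ \log\frac{\sigma^2}{\hat\sigma_p^2}\ \le\ p\,\Lambda\Big(\frac{(1-\varepsilon)n}p\Big)+o_P(1).$$

*Proof.* Apply Lemma 5.2 to $\lambda_t$ with $t=(1\pm\varepsilon)n/p$, and use (5.1). □

This gives a test for an individual density under Conditions H. Consistency holds if $p\Lambda((1-\varepsilon)n/p)\to0$ for some $\varepsilon$, and only if $p\Lambda((1+\varepsilon)n/p)\to0$ for every $\varepsilon$.

## 6. Limit of the parameters at a critical order

For $a>0$ put

$$\beta_a=a\int_0^1\frac{r^{a-1}\,dr}{\sqrt{1-r^2}}=\frac{\sqrt\pi\,\Gamma(1+a/2)}{\Gamma((1+a)/2)} .$$

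**Theorem 6.1**

Let $f$ be bounded, and bounded away from zero outside each neighbourhood of $0$. Suppose that $2\pi f(x)\sim c|x|^a$ as $x\to0$, where $a,c>0$. Let $p\to\infty$ in such a way that

$$\frac{a}{4(a+2)}\;p\,\Big(\frac{\beta_a\,p}{c\,n}\Big)^{2/a}\to\tau\in[0,\infty].$$

Then $\hat\sigma_p^2\to e^{-\tau}\sigma^2$. If $\tau<\infty$, then $\int|\hat f_p-f|\to0$, while

$$\frac{\hat\sigma_p}{\hat A_p(z)}\ \to\ \frac{\sigma}{A(z)}\,\exp\Big\{-\frac\tau2\,\frac{1+z}{1-z}\Big\} \tag{6.1}$$

uniformly on compact subsets of $|z|<1$.

*Proof.* Since $\hat\sigma_p^2$ is nonincreasing in $p$, the case $\tau=\infty$ follows from the others. Let $\tau<\infty$. Then $p=O(n^{2/(a+2)})$, so Conditions H hold, and Lemma 2.3 gives the convergence of $\hat f_p$.

We construct $\lambda$ by averaging equilibrium measures, as in Buyarov and Rakhmanov (1999). Write $\xi=|\sin(x/2)|$. The arc $\{\xi\ge r\}$ has capacity $(1-r^2)^{1/2}$, and its equilibrium measure $\omega_r$ has $m$-density $\xi(\xi^2-r^2)^{-1/2}$ on the arc. The potential of $\omega_r$, normalized as in Section 5, is at most $-\log(1-r^2)$, with equality on the arc. For small $b>0$ let

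$$\lambda=\int_0^b\omega_r\,\frac{ar^{a-1}}{b^a}\,dr .$$

Then $U^\lambda=0$ on $\{\xi\ge b\}$, and as $b\to0$

$$\max W^\lambda=-\int_0^b\log(1-r^2)\,\frac{ar^{a-1}}{b^a}\,dr\sim\frac{a}{a+2}\,b^2 . \tag{6.2}$$

The $m$-density of $\lambda$ is at most $\beta_a(\xi/b)^a$, with equality for $\xi\le b$. It is also at most $2$ for $\xi\ge2b$.

Fix $\varepsilon\in(0,1/4)$ and define $b_\pm\to0$ by

$$p\,\beta_a\,b_\pm^{-a}=(1\pm2\varepsilon)\,2^ac\,n .$$

Let $\lambda_\pm$ be the corresponding measures. Recall that $w\sim c(2\xi)^a$ at $0$ and that $w$ is bounded below away from $0$. It follows that for large $n$

$$p\lambda_-\le(1-\varepsilon)n\mu,\qquad p\lambda_+\le2n\mu,\qquad p\lambda_+\ge(1+\varepsilon)n\mu\ \text{ on }\{\xi<b_+\}.$$

Lemma 5.2 and (6.2) give

$$(1+2\varepsilon)^{-2/a}\tau-o_P(1)\le D_n\le(1-2\varepsilon)^{-2/a}\tau+o_P(1).$$

As $\varepsilon$ is arbitrary, $D_n\to\tau$.

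By Lemma 5.2(i), the integral of $r_n^+$ over $\{\xi\ge b_-\}$ tends to zero. By Lemma 2.3, $\int r_n^-\to0$. So, up to an error tending to zero in total variation, $r_n\,dm$ is a positive measure carried by an arc shrinking to $0$, and its mass tends to $\tau$. Now (2.2) yields

$$\hat A_p(z)\to A(z)\exp\frac{\tau z}{1-z}$$

uniformly on compact sets. Together with $\hat\sigma_p\to e^{-\tau/2}\sigma$, this is (6.1). □

The exponential in (6.1) has modulus one a.e. on the circle. For $0<\tau<\infty$ the limit is therefore a spectral factor of the correct density, but it is not the outer factor, although every fitted factor is outer. When $a<1$ this happens within Carmichael's Conditions A.

**Corollary 6.1.1**

Let $f(x)=(1-\cos x)/2\pi$, for which $\sigma^2=1/2$ and every $\alpha_j=1$. If $p\to\infty$ and $p^2/(2n)\to\tau<\infty$, then

$$\hat\sigma_p^2\to\tfrac12e^{-\tau},\qquad\hat\alpha_{jp}\to L_j(-\tau)\quad\text{for each }j,$$

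where $L_j$ is the Laguerre polynomial of degree $j$.

*Proof.* Here $a=2$, $c=1/2$, $\beta_2=2$ and $A(z)=(1-z)^{-1}$. The generating function of the numbers $L_j(-\tau)$ is $(1-z)^{-1}\exp\{\tau z/(1-z)\}$. □
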